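# Rdot: A Quantized Dot Product Kernel with Guaranteed Relative Error and Optimally Competitive Precision Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel **qdot** of Diffenderfer, Osei-Kuffuor and Menon gives each component of a dot product its own precision. Its guarantee on the relative error requires a hypothesis that limits cancellation, and says nothing about how much of the selected precision is needed. We introduce **rdot**, which meets any relative tolerance $\varepsilon\in(0,1)$ on all vectors of normal or zero binary floating point numbers. In our model signs and exponents are free, mantissa precision is charged, and the truncated products are formed and accumulated exactly. For any set of formats with any increasing costs, the cost of **rdot** on each input is at most an explicit factor $\rho$ times the least cost of certifying the tolerance on that input, plus the cost of one component. With unbounded exponents, no kernel that always meets the tolerance has a smaller factor. For half, single and double precision, $\rho<1.0007\,(1+\varepsilon)/(1-\varepsilon)$. We also find the optimal factor when single mantissa bits may be read in any order. Finally, for kernels that may fail with probability $\delta\le1/6$, we determine the optimal worst-case absolute error up to a universal constant, for every pattern of signs and exponents and every budget of bits.

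## 1 Introduction

The terms of a dot product rarely matter equally. A small term can be computed in a short format, or skipped, with little effect on the result. A kernel that exploits this needs a rule for choosing precisions. Such a rule should guarantee the requested accuracy, and it should not spend much more precision than the guarantee requires.

Diffenderfer, Osei-Kuffuor and Menon [4] gave such a rule for their kernel **qdot**. The products $x_iy_i$ are grouped by exponent. If $e_{\max}$ is the largest exponent, a bin of $M_k$ products with exponents at most $u_k$ is assigned at least

$$\lceil\log_2M_k\rceil+u_k-e_{\max}-\lfloor\log_2\varepsilon\rfloor+1 \tag{1.1}$$

mantissa bits. Their main result [4, Theorem 3.5] bounds the relative error by $N_{bins}\,\varepsilon$, where $N_{bins}$ is the number of nonempty bins, provided that the exponent of $\mathbf x^\top\mathbf y$ is at least $e_{\max}$. The analysis charges one rounding to each product and treats the sums as exact. The factor $N_{bins}$ can be removed by rescaling $\varepsilon$, at the price of more precision. The hypothesis concerns the unknown answer, and no lower bound on the precision is proved.

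Several other methods adapt precision to the data. Graillat, Jézéquel, Mary and Molina [9] analyze a bucketed matrix-vector product that also accumulates in low precision. Their backward error bound has a constant that grows with the squares of the bucket sizes. Johansson [11] computes arbitrary precision dot products with error relative to $\sum_i|x_iy_i|$. Brower, Caday and Gunnels [2] give fixed point widths that suffice for the classical floating point bound. Accurate summation algorithms [15, 16] handle arbitrary cancellation, but start from all the products at full precision. These works give sufficient precisions, and do not compare them with the least precision that a given input needs. In a different setting, [1] studies the number of bits read for an inner product when the encoding may be designed and the error is measured in mean square.

The closest earlier work on input-by-input optimality is that of Khanna and Tan [12]. They give competitive algorithms for approximating a sum whose terms are known to lie in intervals, where a priced probe reveals one term exactly. We adopt their viewpoint, which is also known as instance optimality [7]. In our problem a term is revealed in stages. Because it is a product, the progress made at each stage depends on bits that have not yet been seen.

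We construct a kernel, **rdot**, whose relative error is at most $\varepsilon$ however much cancellation occurs. In the cost model of Section 2, it is within an explicit factor of the optimum on every input, up to an additive constant (Theorem 3.4). This factor is the smallest possible for every choice of formats, costs and tolerance (Theorem 4.1). If every mantissa length is available, the same kernel is optimally competitive against algorithms that read arbitrary bits. For $\varepsilon\le1/15$ it then reads fewer than $2n+2$ bits more than the optimum on vectors of length $n$ (Theorem 3.5). Refining greedily by gain per unit cost is the classical method of marginal analysis [8]. What we add is a score for which this method attains the exact optimal factor. Theorem 4.3 then determines how much can be gained by allowing a probability of failure.

Section 2 sets up the model, and Section 3 develops and analyzes **rdot**. Section 4 contains the lower bounds and the comparison with **qdot**. All optimality statements concern precision cost. We report no timings.

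### 1.1 Notation

Fix a mantissa length $m\ge1$, put $u=2^{-m}$, and let $0<\varepsilon<1$. A nonzero floating point number has the form $\pm2^e\xi$, where $e\in\mathbb Z$ and $\xi\in[1,2)$ is a multiple of $u$. Its $j$th mantissa bit is the coefficient of $2^{-j}$ in $\xi$. The exponent range is unbounded, so there are no subnormal numbers. Zeros are recognized from the exponent field, and components containing a zero are discarded. We may therefore write

$$x_iy_i=s_iw_i\xi_i\zeta_i,\qquad S=\mathbf x^\top\mathbf y=\sum_{i=1}^nx_iy_i,$$

where $s_i=\pm1$, $w_i=2^{e_i}$, and $\xi_i,\zeta_i\in[1,2)$ are the significands of $x_i$ and $y_i$. The signs and exponents of all entries form the *header* of the input. We treat $\mathbf x$ and $\mathbf y$ as separate arrays.

## 2 Error Bounded Kernels and Their Cost

As in [4], a kernel may inspect exponents before it chooses precisions. We also let it see signs and revise its choices as it learns more.

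**Definition 2.1.** A **menu** is a set $\mathcal M\subseteq\{0,\dots,m\}$ containing $0$ and $m$, together with a strictly increasing cost function $c$ on $\mathcal M$ with $c(0)=0$. An **assignment** is a vector $\mathbf p\in\mathcal M^n$. Its cost is $c(\mathbf p)=\sum_ic(p_i)$.

A **menu kernel** receives the header and starts from $\mathbf p=\mathbf 0$. At each step it raises some $p_i$ within $\mathcal M$ and sees the first $p_i$ mantissa bits of $x_i$ and $y_i$. It eventually returns a number $z$, and is charged the cost of its final assignment.

A **bit kernel** receives the header and reads mantissa bits adaptively, in any order, at cost $1$ each.

Either kind of kernel may be randomized and may compute without restriction on what it has seen. It is **error bounded** if, on every input, $|z-S|\le\varepsilon|S|$ with probability one.

The menu of **qdot** for double precision inputs is $\{0,10,23,52\}$, which stands for `perforate`, `half`, `single` and `double`.

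Let $Q$ be a set of mantissa bit positions. Setting the bits outside $Q$ to $0$ gives lower bounds $\underline\xi_i,\underline\zeta_i$ for the significands, and setting them to $1$ gives upper bounds $\overline\xi_i,\overline\zeta_i$. Define

$$[L_i(Q),U_i(Q)]=s_iw_i\,[\,\underline\xi_i\underline\zeta_i,\ \overline\xi_i\overline\zeta_i\,],\qquad W_i=U_i-L_i .$$

We write $L,U,W$ for the sums over $i$ and put $C=(L+U)/2$. Then $S\in[L,U]$. Both endpoints are dot products of inputs that have the given header and agree with the given input on $Q$. We identify an assignment with the set of positions it reveals, and write $W_i(p)$ for the width of component $i$ at precision $p$.

Adding the $j$th bit of $\xi_i$ to $Q$ lowers $W_i$ by

$$w_i2^{-j}\,\underline\zeta_i\ \text{ if the bit is }1,\qquad w_i2^{-j}\,\overline\zeta_i\ \text{ if the bit is }0, \tag{2.1}$$

and symmetrically for a bit of $\zeta_i$.

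**Definition 2.2.** A set $Q$ is **admissible** for an input if $W(Q)\le2\varepsilon|C(Q)|$. We write $\mathrm{OPT}$ for the least cost of an admissible assignment and $\mathrm{OPT}_{bit}$ for the least size of an admissible set.

Both minima are taken with full knowledge of the input. They exist because reading every bit gives $W=0$.

## 3 RDOT: Refined Dot Product Kernel

We keep the two phases of [4]. Parameter selection finds an admissible assignment, and the computation phase turns it into an approximation.

### 3.1 Computation Phase

Given an admissible set, the kernel returns $z=(1-\varepsilon^2)C$. A perforated component enters $C$ only through its sign and exponent.

The analysis uses the potential

$$\phi_i=(1-\varepsilon)U_i-(1+\varepsilon)L_i,\qquad \phi=\sum_i\phi_i=W-2\varepsilon C .$$

Enlarging $Q$ can only raise $L_i$ and lower $U_i$. The resulting decreases $\Delta\phi_i$ and $\Delta W_i$ therefore satisfy

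$$0\le(1-\varepsilon)\Delta W_i\le\Delta\phi_i\le(1+\varepsilon)\Delta W_i. \tag{3.1}$$

**Theorem 3.1.** *The following hold for every input.*

*(a) If $Q$ is admissible, then $z=(1-\varepsilon^2)C(Q)$ satisfies $|z-S|\le\varepsilon|S|$.*

*(b) The set read by an error bounded kernel is admissible with probability one.*

*(c) We have $\phi(Q)\le0$ if and only if $Q$ is admissible and $S\ge0$.*

*Proof.* If $Q$ is admissible, then

$$|S-C|\le W/2\le\varepsilon|C|, \tag{3.2}$$

so $S$ and $C$ have the same sign. When $C\ge0$, we get $(1-\varepsilon)C\le S\le(1+\varepsilon)C$, and hence $(1-\varepsilon)S\le z\le(1+\varepsilon)S$. The case $C<0$ is symmetric. This proves (a). Part (c) follows because $\phi\le0$ holds exactly when $Q$ is admissible and $C\ge0$.

For (b), note that only finitely many inputs share a header. For almost every random seed, the kernel is therefore correct on all of them. Fix such a seed, and let $Q$ be the set read. The kernel returns the same $z$ on the inputs that attain $L(Q)$ and $U(Q)$. Thus $|z-L|\le\varepsilon|L|$ and $|z-U|\le\varepsilon|U|$. Since $\varepsilon<1$, both $L$ and $U$ have the sign of $z$. It follows that $W\le\varepsilon(|L|+|U|)=2\varepsilon|C|$. ∎

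By (b), no error bounded kernel spends less than $\mathrm{OPT}$, or $\mathrm{OPT}_{bit}$ in the bit model, on any input. It remains to approach this cost without knowing the mantissas in advance.

### 3.2 Parameter Selection Phase

Selection has to be adaptive. If $S=0$, then (3.2) forces $W=0$, so every bit must be read. A rule that uses only the header must therefore choose full precision whenever the header is compatible with $S=0$.

We first bound the progress made by one refinement.

**Lemma 3.2.** *Let $0\le p<q\le m$, $h=2^{-p}$ and $g=2^{-q}$. Let $a,b$ be the truncations of $\xi_i,\zeta_i$ to $p$ mantissa bits. Then*

$$w_i(h-g)(a+b+h-g)\le W_i(p)-W_i(q)\le w_i(h-g)(a+b+h+g-2u). \tag{3.3}$$

*Proof.* We have

$$W_i(p)=w_i\big[(a+h-u)(b+h-u)-ab\big]=w_i(h-u)(a+b+h-u). \tag{3.4}$$

The truncations to $q$ bits have sum $a+b+t$ for some $0\le t\le2(h-g)$. Hence

$$W_i(p)-W_i(q)=w_i\big[(h-g)(a+b+h+g-2u)-(g-u)t\big].$$

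The two extreme values of $t$ give (3.3). ∎

At $p=0$ we have $a=b=h=1$. For a component with $w_i=1$, the best guaranteed gain per unit cost and the best possible gain per unit cost are therefore

$$\alpha=\max_{q\in\mathcal M\setminus\{0\}}\frac{(1-2^{-q})(3-2^{-q})}{c(q)},\qquad \beta=\max_{q\in\mathcal M\setminus\{0\}}\frac{(1-2^{-q})(3+2^{-q}-2u)}{c(q)} .$$

We set

$$\gamma=\frac\beta\alpha\ge1,\qquad \rho=\gamma\,\frac{1+\varepsilon}{1-\varepsilon}. \tag{3.5}$$

If $p_{\min}$ is the least positive member of $\mathcal M$, then $\gamma<(3+2^{-p_{\min}})/(3-2^{-p_{\min}})$. So $\gamma<7/5$ for every menu. For the menu of **qdot**, $\gamma<3073/3071<1.0007$ whatever the costs.

Let $p^\circ$ be the least $q$ attaining $\alpha$, and put $h^\circ=2^{-p^\circ}$. For $p\in\mathcal M$ with $p<m$, and in the notation of Lemma 3.2, define the *guaranteed rate*

$$r_i(p)=\max_{q\in\mathcal M,\ q>p}\ \frac{w_i(h-g)(a+b+h-g)}{c(q)-c(p)} .$$

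Let $q_i(p)$ be the least maximizer. The *score* $\sigma_i(p)$ is obtained by truncating the significand of $r_i(p)/\alpha$ to $p^\circ+3$ mantissa bits and multiplying the result by $\alpha$. The truncation serves only to avoid sorting. We have $q_i(0)=p^\circ$, and since $r_i(0)/\alpha=w_i$ is a power of two,

$$\sigma_i(0)=r_i(0),\qquad \sigma_i(p)\le r_i(p)\le(1+h^\circ/8)\,\sigma_i(p). \tag{3.6}$$

These quantities depend only on bits that have already been read.

> **Algorithm 3.1: rdot parameter selection**
>
> 1. Set $\mathbf p\leftarrow\mathbf 0$, and compute $L$ and $U$ from the header.
> 2. While $U-L>\varepsilon|U+L|$:
>    - among the components with $p_i<m$, choose one with the largest score $\sigma_i(p_i)$, breaking ties without regard to signs;
>    - set $p_i\leftarrow q_i(p_i)$ and update $L$ and $U$.
> 3. Return $\mathbf p$, $L$ and $U$.

**Lemma 3.3.** *Let $p\in\mathcal M$ with $p<m$, and suppose that $p=0$ or $p\ge p^\circ$.*

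*(a) For $q=q_i(p)$, we have $W_i(p)-W_i(q)\ge\sigma_i(p)\,(c(q)-c(p))$.*

*(b) For every $q\in\mathcal M$ with $q>p$, we have $W_i(p)-W_i(q)\le\gamma\,\sigma_i(p)\,(c(q)-c(p))$.*

*(c) If $q_i(p)<m$, then $\sigma_i(q_i(p))\le\sigma_i(p)$.*

*Proof.* Part (a) follows from (3.3) and (3.6).

For $p=0$, part (b) follows from (3.3) because $\gamma\sigma_i(0)=w_i\beta$. For $p\ge p^\circ$ we have $g\le h^\circ/2$, so the ratio of the two bounds in (3.3) is

$$1+\frac{2(g-u)}{a+b+h-g}\le1+\frac{h^\circ}2-u .$$

By (3.6), it suffices to observe that $h^\circ\le1/2$ gives

$$\Big(1+\frac{h^\circ}2-u\Big)\Big(1+\frac{h^\circ}8\Big)\le1+\frac{21}{32}h^\circ-u\le1+\frac23(h^\circ-u)\le\frac{3+h^\circ-2u}{3-h^\circ}\le\gamma .$$

The last inequality comes from taking $q=p^\circ$ in the definition of $\beta$.

For (c), put $F(d)=w_id(a+b+d)$ and $q=q_i(p)$. Let $q'>q$ belong to $\mathcal M$, and put $d=2^{-p}-2^{-q}$ and $d'=2^{-q}-2^{-q'}$. The truncations to $q$ bits have sum at most $a+b+2d$. The numerator for $q'$ in $r_i(q)$ is therefore at most

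$$w_id'(a+b+2d+d')=F(d+d')-F(d).$$

By the choice of $q$,

$$F(d)=r_i(p)(c(q)-c(p)),\qquad F(d+d')\le r_i(p)(c(q')-c(p)).$$

Subtracting gives $r_i(q)\le r_i(p)$, and truncation preserves this order. ∎

We can now prove the main result.

**Theorem 3.4.** *For every menu, every $\varepsilon\in(0,1)$ and every input, Algorithm 3.1 returns an assignment $\hat{\mathbf p}$ for which $z=(1-\varepsilon^2)C(\hat{\mathbf p})$ satisfies*

$$|z-\mathbf x^\top\mathbf y|\le\varepsilon\,|\mathbf x^\top\mathbf y|,\qquad\text{and}\qquad c(\hat{\mathbf p})<\rho\cdot\mathrm{OPT}+c(m).$$

*Proof.* Each step raises a precision, and full precision is admissible. So the algorithm stops at an admissible assignment, and the error bound follows from Theorem 3.1(a).

For the cost bound, we may assume that at least one step is taken. Negating $\mathbf x$ changes neither the run nor $\mathrm{OPT}$, so we may also assume that $S\ge0$. Let $\mathbf p$ be the assignment just before the last step, and let $\lambda>0$ be the score of that step. Every score at $\mathbf p$ is at most $\lambda$. By Lemma 3.3(c), every earlier step had score at least $\lambda$.

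Let $\mathbf p^*$ be an optimal admissible assignment. We claim that for each $i$,

$$\phi_i(p_i^*)-\phi_i(p_i)\ge(1-\varepsilon)\lambda\,\big(c(p_i)-\rho\,c(p_i^*)\big). \tag{3.7}$$

If $p_i^*=p_i$, this holds because $\rho\ge1$. If $p_i^*>p_i$, then (3.1) and Lemma 3.3(b) give

$$\phi_i(p_i)-\phi_i(p_i^*)\le(1+\varepsilon)\gamma\lambda\,\big(c(p_i^*)-c(p_i)\big)\le(1-\varepsilon)\lambda\,\big(\rho\,c(p_i^*)-c(p_i)\big).$$

Suppose finally that $p_i^*<p_i$. Some earlier step, of score $\sigma\ge\lambda$, took component $i$ from $t$ to $t'$, where $t\le p_i^*<t'\le p_i$. Apply Lemma 3.3(a) to this step and Lemma 3.3(b) to the move from $t$ to $p_i^*$, which is trivial if $t=p_i^*$. With (3.1) we obtain

$$\phi_i(p_i^*)-\phi_i(t')\ge(1-\varepsilon)\sigma D,\qquad D=c(t')-c(t)-\rho\,\big(c(p_i^*)-c(t)\big).$$

The left side is nonnegative, so we may replace $\sigma$ by $\lambda$ whatever the sign of $D$. Also $D\ge c(t')-\rho\,c(p_i^*)$. Applying Lemma 3.3(a) to the later steps on this component gives

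$$\phi_i(t')-\phi_i(p_i)\ge(1-\varepsilon)\lambda\,\big(c(p_i)-c(t')\big).$$

Adding the two estimates proves (3.7).

By Theorem 3.1(c), $\phi(\mathbf p^*)\le0<\phi(\mathbf p)$. Summing (3.7) over $i$ therefore gives $c(\mathbf p)<\rho\,c(\mathbf p^*)$. The last step adds at most $c(m)$. ∎

A bit kernel has more freedom than a menu kernel, since it can treat $x_i$ and $y_i$ differently and can skip leading bits. The next theorem limits the value of that freedom. Put

$$\gamma_{bit}=\frac{8-4u}5,\qquad\rho_{bit}=\gamma_{bit}\,\frac{1+\varepsilon}{1-\varepsilon}.$$

**Theorem 3.5.** *Run Algorithm 3.1 with $\mathcal M=\{0,1,\dots,m\}$ and $c(p)=2p$. On every input it reads fewer than $\rho_{bit}\,\mathrm{OPT}_{bit}+2$ mantissa bits. If $\varepsilon\le1/15$, it also reads fewer than $\mathrm{OPT}_{bit}+2n+2$.*

*Proof.* The lower bound in (3.3) exceeds $w_ih$ at $q=p+1$. Each further increment of $q$ adds less than $4w_i2^{-q-1}\le w_ih$. Hence

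$$q_i(p)=p+1,\qquad h^\circ=\tfrac12,\qquad r_i(p)=\tfrac14w_ih\,(a+b+h/2).$$

As before, assume that $S\ge0$ and that a step is taken. Let $\lambda$ be the last score, $P$ the set read before the last step, and $Q$ a smallest admissible set. Let $P_i$ and $Q_i$ be their parts in component $i$, with $|P_i|=2p$. We compare both sets with their union.

*From $P$ to $P\cup Q$.* Let $p<m$. By (2.1), adding bit $p+1+l$ of $\xi_i$, where $l\ge0$, lowers $W_i$ by at most $2^{-l}w_i(h/2)(b+h-u)$. Since $a\ge1$ and $b\le2-h$,

$$\frac{w_i(h/2)(b+h-u)}{r_i(p)}=\frac{2(b+h-u)}{a+b+h/2}\le\frac{2(2-u)}{3-h/2}.$$

If $p=0$, the right side equals $\gamma_{bit}$ and $r_i(p)\le\lambda$. If $p\ge1$, it is at most $\frac8{11}(2-u)$, while $r_i(p)\le\frac{17}{16}\lambda$ and $\frac8{11}\cdot\frac{17}{16}<\frac45$. In both cases the bit lowers $W_i$ by at most $2^{-l}\gamma_{bit}\lambda$. The same holds for bits of $\zeta_i$. By (3.1),

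$$\phi_i(P)-\phi_i(P\cup Q)\le(1-\varepsilon)\lambda A_i,\qquad A_i=\rho_{bit}\sum_{Q_i\setminus P_i}2^{-l}. \tag{3.8}$$

For $p=m$ this holds with $A_i=0$.

*From $Q$ to $P\cup Q$.* Let $p\ge1$ and $g=2^{-p}$, and now let $a,b$ be the truncations to $p-1$ bits. The step from $p-1$ to $p$ had score at least $\lambda$, so

$$\lambda\le\tfrac12w_ig(a+b+g)\le2w_ig .$$

Add the bits of $P_i\setminus Q_i$, most significant first. By (2.1), each bit in a position $j<p$ lowers $W_i$ by at least $2w_ig\ge\lambda$.

Suppose that both bits in position $p$ are added, that of $\xi_i$ first. If it is $0$, the two decreases are at least $w_ig(b+g)$ and $w_iga$. If it is $1$, they are at least $w_igb$ and $w_ig(a+g)$. In either case the total is at least $2\lambda$.

Suppose instead that exactly one of them is added, say that of $\zeta_i$. Since $a\ge1$ and $b\le2-2g$, it lowers $W_i$ by at least

$$w_iga\ge\frac{2a\lambda}{a+b+g}\ge\frac{2\lambda}{3-g}\ge\frac{2\lambda}{3-u}.$$

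Put $D_i=(1-u)/(3-u)$ in this case, and $D_i=0$ in all other cases, including $p=0$. Then

$$\phi_i(Q)-\phi_i(P\cup Q)\ge(1-\varepsilon)\lambda\,\big(|P_i\setminus Q_i|-D_i\big). \tag{3.9}$$

*Summation.* Since $\phi(Q)\le0<\phi(P)$, inequalities (3.8) and (3.9) give

$$|P|<|P\cap Q|+\sum_i(A_i+D_i).$$

We have $A_i\le\rho_{bit}|Q_i\setminus P_i|$. If $D_i>0$, then $P_i\cap Q_i$ is nonempty, and $u\le1/2$ gives $D_i\le(3-4u)/5\le\rho_{bit}-1$. Hence $|P|<\rho_{bit}|Q|$.

If $\varepsilon\le1/15$, then $\rho_{bit}<64/35<11/6$. At most two terms of $A_i$ have $l=0$, and every other term is less than $1$. So $A_i\le|Q_i\setminus P_i|+5/3$. As $D_i\le1/3$, we get $|P|<|Q|+2n$.

The last step reads two more bits, which gives both bounds. ∎

### 3.3 rdot Pseudocode and Implementation Details

> **Algorithm 3.2: rdot**
>
> 1. *Parameter selection.* Run Algorithm 3.1 to obtain $L$ and $U$.
> 2. *Computation.* Return $z=(1-\varepsilon^2)(L+U)/2$.

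By (3.4), the interval of a component at precision $p$ requires one exact product of two $(p+1)$-bit significands, together with shifts and additions. The sums $L$ and $U$ are kept exactly in long fixed point accumulators [13] of $R+2m+\log_2n+O(1)$ bits, where $R=\max_ie_i-\min_ie_i$. Theorem 3.4 therefore neglects no conversion, product or summation error. Rounding $z$ to the nearest working precision number adds at most $(1+\varepsilon)u/2$ to the relative error.

No sorting is needed. The values $\sigma_i/\alpha$ lie on a grid with $2^{p^\circ+3}$ points per binade. For a fixed menu they span $R+O(1)$ binades. By Lemma 3.3(c), one downward sweep over buckets indexed by this grid finds all the maximal scores. Each component is refined fewer than $|\mathcal M|$ times. Counting an exact operation on an accumulator as one operation, the total is $O(n+R)$, with a constant that depends on the menu. The loop as stated is sequential.

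Our model charges each component for its final precision only. If costs at least double from one format to the next, as the storage sizes of half, single and double do, charging for every format visited at most doubles the cost.

## 4 Lower Bounds and Comparisons

### 4.1 Tightness of Cost Bound

**Theorem 4.1.** *Fix a menu, a tolerance $\varepsilon\in(0,1)$, and constants $0\le\rho'<\rho$ and $B$. Every error bounded menu kernel, randomized or not, has expected cost greater than $\rho'\,\mathrm{OPT}+B$ on some input. The same holds for bit kernels, with $\rho_{bit}$ and $\mathrm{OPT}_{bit}$ in place of $\rho$ and $\mathrm{OPT}$.*

*Proof.* Consider components with $x_i\in(-2,-1]$ and $y_i\in[1,2)$. For these,

$$\phi_i=(1+\varepsilon)\overline\xi_i\overline\zeta_i-(1-\varepsilon)\underline\xi_i\underline\zeta_i .$$

Let $\phi_0>0$ be the value before any bit is read. Call such a component *slow* if all its mantissa bits are $1$, and *fast* if they are all $0$. In the menu model, the definitions of $\alpha$ and $\beta$ give two facts.

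1. Spending $t$ on a slow component lowers $\phi_i$ by at most $(1-\varepsilon)\alpha t$.
2. For some $c^*>0$, one can spend $c^*$ on a fast component and lower $\phi_i$ by $G=(1+\varepsilon)\beta c^*$.

In the bit model these facts hold with $\alpha=5/8$, $\beta=(2-u)/2$ and $c^*=1$, so that $\beta/\alpha=\gamma_{bit}$. Fact 2 is then (2.1) for a leading bit. For Fact 1, reading $t=1,2,3,4$ bits raises $\underline\xi_i\underline\zeta_i$ by at most $\frac12,\frac54,\frac{13}8,\frac{33}{16}$ respectively, and reading more raises it by less than $3$. Each value is at most $5t/8$. The rest of the proof is the same in both models.

Let $k$ be large, and put $N=k^3$ and $A=\lceil(N\phi_0-kG)/(2\varepsilon)\rceil>0$. Then

$$kG-2\varepsilon<N\phi_0-2\varepsilon A\le kG. \tag{4.1}$$

For $I\subseteq\{1,\dots,N\}$, define an input $X_I$ as follows. Its first $N$ components are fast on $I$ and slow elsewhere. It has $O(\log k)$ further components $(2^j,1)$, one for each term of the binary expansion of $A$. These contribute at least $-2\varepsilon A$ to $\phi$, with equality when they are read in full. All the inputs $X_I$ have the same header.

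Let $|I|=k$. Read the further components in full, and spend $c^*$ on each component of $I$. By (4.1) this gives $\phi\le0$. Theorem 3.1(c) shows that $S\ge0$ and

$$\mathrm{OPT}\le kc^*+O(\log k).$$

It also shows that every admissible set for $X_I$ has $\phi\le0$. By Fact 1 and (4.1), an admissible set that avoids the components in $I$ costs more than

$$K=\frac{kG-2\varepsilon}{(1-\varepsilon)\alpha}=\rho kc^*-O(1).$$

Fix a seed for which the kernel is correct on every input with this header. Follow its run on $X_\emptyset$ until it halts or its cost first exceeds $K$. The set $J$ of components touched so far has size $O(k)$. If $I\cap J=\emptyset$, the run on $X_I$ is identical up to this point. By Theorem 3.1(b), its cost on $X_I$ then exceeds $K$.

A uniformly random $k$-subset $I$ meets $J$ with probability $O(k^2/N)=O(1/k)$. Averaging over seeds, we find an $X_I$ on which the expected cost is at least $(1-O(1/k))K=\rho kc^*-O(1)$. For large $k$ this exceeds $\rho'\,\mathrm{OPT}+B$. ∎

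### 4.2 rdot Compared with qdot

The analysis in [4] certifies a relative error $\varepsilon$ through the inequality $\sum_i2^{f_i-p_i}\le\varepsilon|S|$, where $f_i=u_k+1$ for a component in bin $k$. We show that **rdot** competes with every assignment certified in this way. We also show that its own assignment can be used in the original computation phase.

**Theorem 4.2.** *Let $\varepsilon\le1/3$, and let $\mathbf p$ be an assignment.*

*(a) Suppose that integers $f_i$ satisfy $|x_iy_i|<2^{f_i}$ and $\sum_{p_i<m}2^{f_i-p_i}\le\varepsilon|S|$. Then $\mathbf p$ is admissible. Consequently **rdot** costs less than $\rho\,c(\mathbf p)+c(m)$.*

*(b) If $\mathbf p$ is admissible, then $\sum_{p_i<m}2^{-p_i}|x_iy_i|\le8\varepsilon|S|$.*

*Proof.* Components with $p_i=m$ have $W_i=0$. For the others we use the notation of (3.4) with $p=p_i$.

(a) We have $2^{f_i}\ge2w_i$. If $2^{f_i}\ge4w_i$, then $W_i\le4w_ih\le2^{f_i}h$. If $2^{f_i}=2w_i$, then $a+b\le1+ab<3$. Since $a+b$ is a multiple of $h$, this gives $a+b+h\le3$ and $W_i\le\frac32\,2^{f_i}h$. Hence $W\le\frac32\varepsilon|S|$ and $2|C|\ge2|S|-W\ge\frac32|S|$, so $\mathbf p$ is admissible. Now apply Theorem 3.4.

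(b) Put $t=h-u$, so that $h/2\le t<1$. Since $a+t$ and $b+t$ are at most $2$,

$$\xi_i\zeta_i\le(a+t)(b+t)\le a+b+2t\le\tfrac43(a+b+t).$$

Thus $h|x_iy_i|\le\frac83W_i$. By (3.2), $W\le2\varepsilon|S|/(1-\varepsilon)\le3\varepsilon|S|$. ∎

In the error model of [4], a component at precision $p_i$ contributes an error of at most $2^{-p_i}|x_iy_i|$. By (b), the computation phase of **qdot** with the assignment of Algorithm 3.1 has relative error at most $8\varepsilon$ in that model, provided that the full precision products are exact. No hypothesis on cancellation is needed.

The saving over (1.1) can be large. Take $\mathbf x=\mathbf y=(1,\dots,1)$ with $n=10^6$ and $\varepsilon=10^{-3}$, and let half, single and double cost $1$, $2$ and $4$. Formula (1.1) gives $31$, so **qdot** uses double precision throughout, at cost $4n$. In half precision, $W_i<0.002$ and $L_i+U_i\ge2$, so the all-half assignment is admissible. By Theorem 3.4, **rdot** costs less than $1.003\,n$.

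### 4.3 Kernels with a Probability of Failure

Theorem 3.1(b) does not apply to a kernel that is allowed to fail, and such a kernel can gain by sampling. We determine the gain for each header, in the worst case over the mantissas.

Fix a header, and give the $j$th bit of $\xi_i$ or $\zeta_i$ the *weight* $w_i2^{-j}$. List the weights as $v_1\ge\dots\ge v_{2nm}$ and put $T_j=\sum_{l>j}v_l$. Let $\mathcal E(k,\delta)$ be the infimum of those $\eta$ for which some bit kernel reads at most $k$ bits and has $\Pr(|z-S|>\eta)\le\delta$ on every input with this header.

The upper bound below reads the heavy bits and applies importance sampling, as in [5], to the rest. The lower bound uses Bakhvalov's method of random signs, in the form with binomial tails found in [14]. For an unweighted average, the corresponding sampling lower bound is due to Canetti, Even and Goldreich [3]. Here the function is bilinear, the exponents are arbitrary, and both bounds have the same budget $k$.

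**Theorem 4.3.** *Let $0<\delta\le1/6$, $\ell=\ln(1/\delta)$ and $0\le k<2nm$. For every header,*

$$\frac{\Psi}{112}\le\mathcal E(k,\delta)\le3\Psi,\qquad\text{where}\qquad\Psi=\min_{0\le j\le k}\frac{T_j}{\sqrt{1+(k-j)/\ell}} .$$

*Proof. Upper bound.* Fix $j\le k$, read the $j$ heaviest bits, and put $\nu=k-j$. By (2.1), $W\le2T_j$. If $\nu\le3\ell$, return $C$. The error is then at most $T_j\le2T_j/\sqrt{1+\nu/\ell}$.

If $\nu>3\ell$, expand each $\xi_i\zeta_i$ in its unread bits. This gives $S=L+\sum_t\theta_tB_t$, with known coefficients $\theta_t>0$ of sum $W$. Each $B_t\in\{0,1\}$ is a product of one or two unread bits, complemented when $s_i=-1$. Draw $N=\lfloor\nu/2\rfloor$ indices independently with probabilities $\theta_t/W$. Return $L$ plus $W$ times the mean of the sampled $B_t$. At most $k$ bits are read in all.

Hoeffding's inequality [10] states that the mean of $N$ independent $[0,1]$-valued variables deviates from its expectation by more than $\tau$ with probability at most $2e^{-2N\tau^2}$. So with probability at least $1-\delta$, the error is at most $2T_j\sqrt{\ln(2/\delta)/(2N)}$. Here $\nu\ge6$, so $N\ge3\nu/7$. Also $\ln(2/\delta)\le1.4\,\ell$ and $\ell/\nu\le\frac43(1+\nu/\ell)^{-1}$. The error is therefore at most $3T_j/\sqrt{1+\nu/\ell}$.

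*Lower bound: forming blocks.* Let $\mu$ be the least integer power of two such that $T_j\le\mu(k+1-j)$ for some $0\le j\le k$. It exists because $T_k>0$. Take the largest such $j$, and put $d=k+1-j$ and $D=\min\{d,\sqrt{d\ell}\}$. Since $\ell\ge1$, we have $\Psi\le\mu D$.

We claim that there are $k+d$ disjoint blocks of bits, each of total weight at least $\mu/4$. Let $i$ be the number of weights that are at least $\mu/4$, and make each of these bits a block. The other weights are smaller powers of two. Taken in decreasing order, they fill $\lfloor4T_i/\mu\rfloor$ blocks of weight exactly $\mu/4$. There are three cases.

- If $i\le j$, minimality of $\mu$ gives $T_i>\frac\mu2(k+1-i)$. The number of blocks is at least $i+2(k+1-i)\ge k+d$.
- If $i>j$ and $d=1$, then already $i\ge k+d$.
- If $i>j$ and $d\ge2$, maximality of $j$ gives $T_{j+1}>\mu(d-1)$. Hence $v_{j+1}<\mu$, and so $v_{j+1}\le\mu/2$. It follows that $4T_i/\mu\ge2T_i/\mu\ge2(d-1)-(i-j-1)$. The number of blocks is at least $j+2d-1=k+d$.

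This proves the claim.

*Lower bound: a random input.* Toss an independent fair coin for each of $k+d$ such blocks. Set each bit of a block equal to its coin if the bit belongs to a positive product, and to the complement otherwise. Set all remaining bits to $0$. Changing any coin from $0$ to $1$ raises $S$ by at least $\mu/4$.

Fix the seed of a kernel that reads at most $k$ bits. Reveal the coin of each block it touches, and then further coins until exactly $k$ are known. Conditionally on these, $z$ is fixed and the other coins are uniform on $\{0,1\}^d$.

Let $0\le\eta<\mu D/112$ and $t=\lfloor8\eta/\mu\rfloor+1$. The set of points of $\{0,1\}^d$ at which $|S-z|\le\eta$ contains no chain of $t+1$ elements. By a theorem of Erdős [6], the size of such a set is at most the sum of the $t$ largest binomial coefficients of order $d$. If $t=1$, the failure probability is thus at least $1/2$. If $t\ge2$, then $t\le16\eta/\mu<D/7$. In that case, with $Z$ a sum of $d$ independent random signs, the failure probability is at least

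$$\Pr(|Z|>t)\ge\Pr(|Z|\ge D/7).$$

To bound this tail, put $H=\min\{d,\max\{1,\lfloor\ell/3\rfloor\}\}$, so that $H\ge\min\{d,\ell/6\}$. Split the signs into $H$ groups, each of size at least $d/(2H)$. The sum $Y$ of a group of size $s$ has $\mathbb EY^2=s$ and $\mathbb EY^4\le3s^2$. The Paley–Zygmund inequality gives $\Pr(Y^2\ge s/4)\ge3/16$, and so $\Pr(Y\ge\sqrt s/2)\ge3/32$. If this event occurs in every group, then $Z\ge\sqrt{Hd/8}\ge D/7$. By symmetry,

$$\Pr(|Z|\ge D/7)\ge2\,(3/32)^H .$$

For $H=1$ the right side is $3/16>\delta$. For $H\ge2$ it exceeds $e^{-3H}\ge\delta$. Averaging over seeds, we find an input on which the failure probability exceeds $\delta$. Hence $\mathcal E(k,\delta)\ge\mu D/112\ge\Psi/112$. ∎

For comparison, (2.1) shows that the best worst-case error of a kernel that reads $k$ bits and never fails lies between $T_k/2$ and $T_k$. This corresponds to the term $j=k$ of $\Psi$.

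If all products have the same sign, then $\sum_iw_i\le|S|<4\sum_iw_i$. For such headers, Theorem 4.3 shows that the optimal *relative* error is $\Psi/\sum_iw_i$ up to a universal constant.

## 5 Conclusion

The relative error guarantee of [4] holds without its hypothesis on cancellation once precisions are refined adaptively and the truncated products are accumulated exactly. With signs and exponents free, the resulting kernel attains the optimal competitive factor (3.5) for every menu and tolerance. For half, single and double precision, its cost exceeds the optimum on any input by at most a fraction $0.0007+O(\varepsilon)$, plus the cost of one component.

Two questions remain open here. We have not determined the optimal relative error of kernels that may fail when the products have mixed signs. We also have not tested whether a parallel version of Algorithm 3.1 turns the saving in precision into a saving in time.
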